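\documentclass[conference, 9pt]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A Sharp Bonus Threshold for Rationally Secure Sampling with Public Polite Talk}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Players who can broadcast simultaneously (``cheap talk'') can sample any mixture of Nash equilibria. Players who broadcast in turn (``polite talk'') often cannot, because a rational speaker randomizes only when indifferent. We ask how large a bonus, paid once at the end, closes this gap for $n$ players with payoffs in $[-1,1]$, when no unilateral deviation may be profitable. With two players, or with boundedly many rounds, the bonus may have to be as large as the stakes. With almost surely terminating protocols, we show that the worst-case threshold is $(\gamma+o(1))/\sqrt{n}$ as $n\to\infty$, where $\gamma=1.3069\ldots$ is the constant in a martingale inequality of Davis. Above the threshold, every mixture is sampled exactly, in $O(n)$ expected rounds and with mean-zero bonuses. Below it, there is a game in which no randomization is possible. For games with finitely many, strictly ranked equilibria and no bonuses, we also determine which rankings allow correlation for almost all, some, or no payoffs.
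\end{abstract}

\begin{IEEEkeywords} game theory, secure sampling, polite talk, coin flipping, martingales \end{IEEEkeywords}

\section{Introduction}

One of the simplest services of a mediator is to choose at random which equilibrium will be played.
Players who can speak simultaneously provide this service themselves, by adding independent random bits modulo two.
Players who must speak in turn have a harder task.
If the conversation has bounded length, then somebody has the last word, and she will not leave to chance a decision that she cares about.

Wang, Rane, and Ishwar~\cite{WRI} compared these two modes of communication for two computationally unbounded players.
They showed that polite talk lets malicious parties sample only product distributions, the obstacle being a single coin flip.
They then defined security against \emph{rational} players, and pointed out that the obstacle disappears when payoffs are constant.
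This leaves a natural quantitative question: how close to indifferent must the players be made before polite talk can flip the coin?

We let each player receive, after the conversation, a bonus of absolute value at most $\varepsilon$.
If a coin is worth $\pm1$ to everyone and $\varepsilon<1$, then everyone strictly prefers every outcome with heads to every outcome with tails, whatever the bonuses.
Two such players cannot flip the coin.
We show that many players can, exactly and with no incentive for any one of them to deviate, and that the bonus required is asymptotically $\gamma/\sqrt n$.
The same bonus suffices for every mixture of equilibria in every game with payoffs in $[-1,1]$.

Our communication model is the full-information model of collective coin flipping~\cite{BL}, where the usual aim is to make the influence of each player small.
Small influence gives only an approximate equilibrium, since a player who finds herself pivotal still has the whole stake to gain.
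Gradwohl~\cite{Gradwohl} studied leader election and sampling by rational players in this model.
Game-theoretically fair coin tossing and sampling have also been studied under cryptographic assumptions~\cite{CGLPS,TWS,ZW}, which we do not make.
The description of polite talk by martingales, and the use of biconvex functions to constrain them, are due to Aumann and Hart~\cite{AH86,AH03} for two players.
The constant $\gamma$ comes from Davis~\cite{Davis} and also governs anytime regret with two experts~\cite{HLPR}.
We know of no earlier appearance of it, or of the bonus threshold, in secure sampling.

We also ask when polite talk yields correlation with no bonus at all.
The closest work here is geometric.
Meroni, Monin, and Moor~\cite{MMM} relate the directional convex hulls of finite \emph{planar} sets to the separability of the orderings that the directions induce.
This criterion governs two players.
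We show that it fails for three or more, where payoff vectors need not lie in a plane, and we identify exactly the rankings for which it fails.

Sec.~\ref{sec:prelims} sets up the model and collects the background that we need.
Sec.~\ref{sec:main} proves the threshold theorem and then treats games without bonuses.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Games and Bonuses}

A game $G$ has $n\ge2$ players, numbered cyclically, with finite action sets and payoff functions $u_1,\dots,u_n$.
Nash equilibria may be mixed, and $u_i(e)$ is the expected payoff of player $i$ in the equilibrium $e$.
A \emph{mixture of equilibria} is a convex combination of the product distributions given by Nash equilibria.

Bonuses need no outside enforcer, since they can be modeled as favors that cost the giver nothing\footnote{All our proofs apply equally to payments in $[-\varepsilon,\varepsilon]$ that an outside party makes as a function of the transcript.}.

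\begin{defn}
For $\varepsilon\ge0$, the game $G^\varepsilon$ is obtained from $G$ by having each player $i$ also choose a sign $s_i\in\{-1,1\}$, which adds the \emph{bonus} $\varepsilon s_i$ to the payoff of player $i+1$.
\end{defn}

A mixed profile is a Nash equilibrium of $G^\varepsilon$ if, and only if, its $G$-actions form a Nash equilibrium of $G$.
Hence any equilibrium of $G$ can be combined with any vector of expected bonuses in $[-\varepsilon,\varepsilon]^n$.

Every finite table $(U_i(e))$, with $e$ in a linearly ordered set $\mathcal E$, is the table of equilibrium payoffs of some game (compare~\cite{LSV}).
Give each player the action set $\mathcal E$ and the payoff
\begin{equation} \label{eqn:realize}
u_i(a_1,\dots,a_n)=U_i(a_{i+1})-\mathbf 1(a_i<a_{i+1}).
\end{equation}
The best replies of player $i$ are the actions at least as large as every action in the support of player $i+1$.
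Going around the cycle shows that the Nash equilibria are exactly the pure profiles $(e,\dots,e)$.
The \emph{coin game} $G_0$ is the case $\mathcal E=\{-1,1\}$ and $U_i(e)=e$.
Its payoffs lie in $[-1,1]$, and its two equilibria $Z=\pm1$ pay $Z$ to everyone.

\subsection{Rationally Secure Protocols}

In \emph{public polite talk}, the transcript $h$ determines whether the conversation has ended and, if not, which player $i(h)$ speaks next.
That player broadcasts a message from a countable set, and a missing or invalid message is read as a default one.
The players have independent private randomness and no private channels.
When the conversation ends, each player outputs an action.
The next definition extends~\cite[Defn.~5]{WRI}, together with the termination convention of that paper, to $n$ players.

\begin{defn} \label{def:secure}
A protocol is \emph{rationally secure} in a game if it terminates almost surely whenever at most one player deviates, and no player can raise her expected payoff by deviating alone in her messages or her output.
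It \emph{samples} the distribution of the outputs in an honest execution.
\end{defn}

Throughout, ``protocol'' means one that uses public polite talk.
It is convenient to describe protocols by trees.

\begin{defn} \label{def:tree}
Consider a rooted tree in which each internal node $h$ has a speaker $i(h)$ and positive probabilities on its countably many children $hm$, and the leaves carry uniformly bounded payoff vectors.
Let $v(h)\in\mathbb R^n$ be the expected payoff vector given $h$.
The tree is \emph{polite} if:
\begin{enumerate}
\item A leaf is reached almost surely, even when one player chooses her children arbitrarily.
\item Speakers are indifferent: $v_{i(h)}(hm)=v_{i(h)}(h)$ for all $h$ and $m$.
\end{enumerate}
\end{defn}

Note that a polite tree stays polite when an affine map, with slope of either sign or zero, is applied to the payoffs of any player.

\subsection{Background Results}

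The first two lemmas are $n$-player forms of arguments in~\cite{AH86,AH03}.

\begin{lem} \label{lem:tree}
The transcripts that have positive probability in a rationally secure protocol form a polite tree, with a Nash equilibrium played at each leaf.
Conversely, a polite tree whose leaves carry Nash equilibria and their payoffs defines a rationally secure protocol.
\end{lem}

\begin{IEEEproof}
The event that the transcript begins with $h$ is an intersection of $n$ events, each concerning the randomness of one player.
These sources thus remain independent given $h$, and each honest player may be assumed to draw her next message, or her output, afresh from its conditional distribution given $h$.
A profitable change of action at one leaf, or of message at one node, would then be a profitable deviation.
This gives the first claim.

Conversely, suppose that only player $i$ deviates.
Then $v_i$ is a bounded martingale along the play, since it does not move at her own turns.
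A leaf is reached almost surely, and there she cannot obtain more than $v_i$.
\end{IEEEproof}

Suppose that the leaves of a polite tree carry bounded labels in $\mathbb R^d$, and let $x(h)$ be the expected label given $h$.
For an internal node $h$, let $C_h$ be the convex hull of the points $x(hm)$; it contains $x(h)$.
Let $K$ be the union of the sets $C_h$.

\begin{lem} \label{lem:max}
The set $K$ is connected.
If a continuous $F:\mathbb R^d\to\mathbb R$ is convex on every $C_h$ and nonpositive at all leaf labels, then $F\le0$ on $K$.
\end{lem}

\begin{IEEEproof}
Each $C_h$ is convex and meets the set of its parent, so $K$ is connected.
Started at any node, $F(x(\cdot))$ is a bounded submartingale that ends at a nonpositive value.
Hence $F(x(h))\le0$ for every $h$, and convexity extends this to each $C_h$.
\end{IEEEproof}

Let $\gamma=1.3069\ldots$ be the positive solution of
\begin{equation} \label{eqn:gamma}
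\gamma\int_0^\gamma e^{t^2/2}\,dt=e^{\gamma^2/2}.
\end{equation}
It is the best constant in the inequality $E|B_T|\le\gamma E\sqrt T$ for a Brownian motion $B$ and stopping times $T$~\cite{Davis,HLPR}.
We need only the following description.
Let $f$ solve $ff''=1$ with $f(0)=1$ and $f'(0)=0$.
This function is even, convex, at least $1$, and defined on all of $\mathbb R$.
For $\alpha>0$ put $f_\alpha(z)=\alpha f(z/\alpha)$, so that $f_\alpha f_\alpha''=1$ and $f_\alpha\ge f_\alpha(0)=\alpha$.

\begin{lem} \label{lem:gamma}
$\min_{\alpha>0}f_\alpha(1)=\gamma$.
\end{lem}

\begin{IEEEproof}
In terms of $y=f'(x)$, the equation gives $f=e^{y^2/2}$ and $x=\int_0^ye^{t^2/2}dt$.
The ratio $f(x)/x$ tends to infinity as $x\to0^+$ and as $x\to\infty$, and $xf'-f$ is strictly increasing for $x>0$.
So the ratio is smallest at the unique point where $xf'=f$.
There it equals $y$, and $y$ solves~(\ref{eqn:gamma}).
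\end{IEEEproof}

Finally, consider a profile of strict rankings $\succ_1,\dots,\succ_n$ of a finite set $\mathcal E$.
A \emph{split} of $S\subseteq\mathcal E$ is a partition into two nonempty parts such that each player ranks one of the parts entirely above the other.
The profile is \emph{group-separable}~\cite{Inada} if every $S$ with $|S|\ge2$ has a split.
It is a \emph{caterpillar} if every such $S$ has a split in which one part is a singleton.

\begin{thm} \label{thm:BH} (see~\cite{BH})
A profile fails to be group-separable if, and only if, it contains one of the following:
\begin{enumerate}
\item Three alternatives, each of which is ranked between the other two by some player.
\item Four alternatives ranked $a\succ b\succ c\succ d$ by one player and $b\succ d\succ a\succ c$ by another.
\end{enumerate}
\end{thm}

\section{Main Results}
\label{sec:main}

By Lem.~\ref{lem:tree}, rationally secure protocols sample only mixtures of equilibria.
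Cheap talk samples all of them, through jointly controlled coin flips~\cite{AH03,WRI}.
We first find the asymptotic bonus at which polite talk does the same, and then ask what it can do unaided.

\subsection{The Bonus Threshold}

The problem reduces to the following object.

\begin{defn}
An \emph{$\varepsilon$-coin} is a polite tree whose leaves carry labels $(Z,\xi)\in\{-1,1\}\times[-\varepsilon,\varepsilon]^n$, with payoff $Z+\xi_i$ to player $i$, and in which both values of $Z$ occur.
\end{defn}

We write $x(h)=(z,\xi)$ for the expected label and call it the \emph{state}.
Indifference says that $z+\xi_{i(h)}$ is constant on $C_h$.

A speaker can therefore move $z$ only if her bonus absorbs the whole change.
The difficulty is that the conversation has unbounded length, while the bonuses must stay small on \emph{every} path.
We keep them within a radius $\rho(z)$ that is convex in $z$.
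Whenever someone speaks, the listeners' bonuses are rescaled in proportion to the new radius, in a way that preserves their means.
By convexity the radius grows on average, so every listener's bonus shrinks relative to the radius, whichever message is sent.
If $\rho\rho''=1/n$, then a player regains enough room while listening to speak again.

\begin{lem} \label{lem:upper}
For every $\kappa>\gamma$ there are $n_0$ and $c$ such that, for all $n\ge n_0$ and $z_0\in(-1,1)$, there is a $(\kappa/\sqrt n)$-coin with root state $(z_0,0)$, one-bit messages, and expected length at most $cn$.
\end{lem}

\begin{IEEEproof}
Fix $\eta\in(0,1)$ with $(1+\eta)e^\eta\gamma\le\kappa$, and fix $\alpha$ with $f_\alpha(1)=\gamma$.
Put $\lambda=e^{\eta/n}$ and $\rho=f_\alpha/\sqrt n$.
On $[-1,1]$ we have
\[
\rho\rho''=1/n,\qquad \alpha/\sqrt n\le\rho\le\rho(\pm1)=\gamma/\sqrt n .
\]
Let $\tilde\rho(z)=\rho(z)$ for $|z|<1$, and $\tilde\rho(\pm1)=(1+\eta)\rho(1)$.

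\emph{The protocol.}
The players speak in cyclic order, starting from $(z_0,0)$ and stopping when $|z|=1$.
We maintain the invariant
\begin{equation} \label{eqn:inv}
|\xi_{i+k}|\le\lambda^k\tilde\rho(z)\qquad(0\le k<n),
\end{equation}
where $i$ is the player next in turn.
At a state with $|z|<1$, write $r=\rho(z)$ and let
\begin{align*}
z^+&=\min\{1,\ z+\xi_i+(1+\eta)r\},\\
z^-&=\max\{-1,\ z+\xi_i-(1+\eta)r\}.
\end{align*}
Since $|\xi_i|\le r$, we have $z^-<z<z^+$.
Player $i$ announces a choice $z'\in\{z^-,z^+\}$, drawn with mean $z$, and the bonuses become
\[
\xi_i'=\xi_i+z-z',\qquad
\xi_j'=\xi_j\,\frac{\tilde\rho(z')}{E\tilde\rho(z')}\quad(j\ne i).
\]
Thus $(z,\xi)$ is a martingale, and the speaker leaves $z+\xi_i$ unchanged.
Note that $z^+-z^-\le4r$, and that a step which does not land on $\pm1$ has length at least $\eta r$.
So whenever one of the two steps does not land on $\pm1$, the \emph{other} has probability at least $\eta/4$.

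\emph{The invariant.}
Steps have length $O(1/\sqrt n)$, so $\rho$ and $\rho''$ vary by a factor $1+o(1)$ on $[z^-,z^+]$.
Here and below, $o(1)$ is uniform over states.
For the speaker, $\xi_i'$ lies between $\xi_i$ and one of $\pm(1+\eta)r$.
Since $\lambda^{n-1}\to e^\eta>1+\eta$, for large $n$ we get
\[
|\xi_i'|\le(1+\eta)r\le\lambda^{n-1}\tilde\rho(z').
\]
Every listener moves one place forward, so it remains to show that
\begin{equation} \label{eqn:growth}
E\tilde\rho(z')\ge\lambda r .
\end{equation}
Call the round \emph{interior} if $|z^\pm|<1$.
In an interior round $|\xi_i'|=(1+\eta)r$, and so
\begin{equation} \label{eqn:var}
\mathrm{Var}(z')=(1+\eta)^2r^2-\xi_i^2\ge(2\eta+\eta^2)r^2 .
\end{equation}
Taylor's theorem and $\rho\rho''=1/n$ give
\[
E\rho(z')\ge r\Big(1+(1-o(1))\frac{\eta+\eta^2/2}{n}\Big).
\]
This implies~(\ref{eqn:growth}) for large $n$, as $\lambda=1+(\eta+o(1))/n$.
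Any other round ends the conversation with probability at least $\eta/4$.
Jensen's inequality and $\rho(1)\ge r$ then give $E\tilde\rho(z')\ge r(1+\eta^2/4)$, which again implies~(\ref{eqn:growth}) for large $n$.
Hence~(\ref{eqn:inv}) holds on every path, and always
$|\xi_j|\le e^\eta(1+\eta)\gamma/\sqrt n\le\kappa/\sqrt n$.

\emph{Termination.}
With probability at least $\eta/4$, an honest speaker either ends the conversation or raises $z$ by at least $\eta\alpha/\sqrt n$.
For large $n$ we have $(n-1)\eta\alpha/\sqrt n>2$.
From any state, $n-1$ consecutive honest turns therefore end the conversation with probability at least $(\eta/4)^{n-1}$.
This gives almost sure termination against any single deviator.
Being a bounded martingale, $(z,\xi)$ is then the expected final label, and the tree is a $(\kappa/\sqrt n)$-coin.

In an honest execution, the conditional variances of the increments of $z$ have expected sum at most $1$.
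By~(\ref{eqn:var}), the expected number of interior rounds is at most $n/(2\eta\alpha^2)$.
The expected number of other rounds is at most $4/\eta$.
\end{IEEEproof}

For the matching converse, we lower a barrier of the same shape onto the set of states until it cuts slightly into that set, and then contradict Lem.~\ref{lem:max}.
This is a discrete version of the sweeping arguments used with maximum principles.

\begin{lem} \label{lem:lower}
For every $\kappa\in(0,\gamma)$ and all sufficiently large $n$, there is no $(\kappa/\sqrt n)$-coin.
\end{lem}

\begin{IEEEproof}
Fix $\beta\in(0,1)$ and $\tau>0$ with $\kappa^2+\tau^2<\beta^2\gamma^2$.
Put $\theta=\sqrt\beta$, $L=f'(1/\tau)$, and $\varepsilon=\kappa/\sqrt n$.
Take $n$ so large that $1-L\varepsilon/\tau\ge\sqrt\theta$, and suppose that an $\varepsilon$-coin exists.
Its set $K$ lies in $[-1,1]\times[-\varepsilon,\varepsilon]^n$ and, being connected, has a point with $z=0$.
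With $\|\cdot\|$ the Euclidean norm, define
\[
R=\sqrt{\tau^2+\|\xi\|^2},\qquad \phi_\alpha=R-\beta f_\alpha(z).
\]
On $K$ we have $\tau\le R<\beta\gamma$.
By Lem.~\ref{lem:gamma}, every $\phi_\alpha$ is negative at all leaves.

The function $M(\alpha)=\sup_K\phi_\alpha$ is continuous on $[\tau,\gamma]$.
The point with $z=0$ shows that $M(\tau)\ge(1-\beta)\tau$, while $f_\gamma\ge\gamma$ shows that $M(\gamma)\le0$.
Fix $\alpha\in[\tau,\gamma]$ with $M(\alpha)=(1-\beta)\tau$, and write $\phi=\phi_\alpha$.
Since $f_\alpha\ge\alpha\ge\tau$, throughout $K$ we have
\begin{equation} \label{eqn:below}
R\le\beta f_\alpha(z)+(1-\beta)\tau\le f_\alpha(z),\qquad |f_\alpha'(z)|\le L .
\end{equation}

Traverse a segment in some $C_h$ at constant velocity $(\dot z,\dot\xi)$, and let $i=i(h)$, so that $\dot\xi_i=-\dot z$.
Put $q=\xi_i/R$, which satisfies $|q|\le\min\{1,\varepsilon/\tau\}$.
Keeping only the speaker's coordinate of a squared norm gives
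\begin{align*}
R\ddot R&=\|\dot\xi\|^2-\dot R^2
=\big\|(0,\dot\xi)-(\dot R/R)(\tau,\xi)\big\|^2\\
&\ge(\dot z+q\dot R)^2
=\big((1+q\beta f_\alpha')\dot z+q\dot\phi\big)^2 .
\end{align*}
Our choice of $n$ ensures that $(1+q\beta f_\alpha')^2\ge\theta$.
The inequality $(A+B)^2\ge\theta A^2-B^2/(1-\theta)$ now yields
\[
R\ddot R\ge\beta\dot z^2-\dot\phi^2/(1-\theta).
\]
Let $\Lambda=1/(\tau(1-\theta))$.
Using $f_\alpha''=1/f_\alpha$ and then~(\ref{eqn:below}),
\[
\ddot\phi\ge\beta\dot z^2\Big(\frac1R-\frac1{f_\alpha}\Big)-\Lambda\dot\phi^2\ge-\Lambda\dot\phi^2 .
\]
Hence $e^{\Lambda\phi}-1$ is convex on every $C_h$.
It is negative at the leaves, so Lem.~\ref{lem:max} gives $\phi\le0$ on $K$.
This contradicts $M(\alpha)>0$.
\end{IEEEproof}

We also record three simpler obstructions, which are not asymptotic.

\begin{lem} \label{lem:simple}
There is no $\varepsilon$-coin if $\varepsilon<1/\sqrt n$, or if $n=2$ and $\varepsilon<1$.
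For every $n$ and $\varepsilon<1$, there is no $\varepsilon$-coin of bounded depth.
\end{lem}

\begin{IEEEproof}
The function $\|\xi\|^2-z^2+1-n\varepsilon^2$ is convex on each $C_h$, because $\|\dot\xi\|^2\ge\dot z^2$ there, and it is nonpositive at the leaves.
Applying Lem.~\ref{lem:max} at a point with $z=0$ gives $n\varepsilon^2\ge1$.

For $n=2$ and $\varepsilon<1$, the function $(1-\varepsilon)^2-(z+\xi_1)(z+\xi_2)$ is affine on each $C_h$ and nonpositive at the leaves.
But $K$ is connected, so it has a point with $z+\xi_1=0$, where the function is positive.

In a tree of bounded depth, take a deepest node at which $Z$ is still uncertain.
Its speaker gets at least $1-\varepsilon$ at one child and at most $\varepsilon-1$ at another, so $\varepsilon\ge1$.
\end{IEEEproof}

\begin{thm} \label{thm:threshold}
Fix $\kappa>0$ and let $\varepsilon=\kappa/\sqrt n$.
The following hold for all $n$ larger than a bound that depends only on $\kappa$.
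\begin{enumerate}
\item Suppose that $\kappa>\gamma$. For every $n$-player game $G$ with payoffs in $[-1,1]$ and every mixture $P$ of its equilibria, there is a rationally secure protocol in $G^\varepsilon$ whose $G$-actions have distribution exactly $P$. Every bonus has mean zero, and the expected number of rounds is $O_\kappa(n)$.
\item Suppose that $\kappa<\gamma$. In every rationally secure protocol in $G_0^\varepsilon$, the $G_0$-actions are almost surely constant.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
By Lem.~\ref{lem:tree}, a protocol violating the second claim would give an $\varepsilon$-coin, contrary to Lem.~\ref{lem:lower}.

For the first claim, a single equilibrium needs no talk.
Next let $P$ mix two equilibria $e_{1}$ and $e_{-1}$ with positive weights $(1\pm z_0)/2$.
Write $u_i(e_Z)=c_i+\sigma_iZ$, where $|\sigma_i|\le1$.
Run the coin of Lem.~\ref{lem:upper}, and at the leaf $(Z,\xi)$ play $e_Z$ with expected bonuses $\sigma_i\xi_i$.
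Player $i$ receives $c_i+\sigma_i(Z+\xi_i)$, so the tree is still polite.
The bonuses have mean zero because the root state is $(z_0,0)$.

In general, write $P=\sum_e\mu(e)\,e$ with finitely many equilibria $e$.
The lotteries over these equilibria that give player~1 the same expected payoff as $\mu$ form a polytope, each of whose vertices is supported on at most two equilibria.
Player~1 announces a random vertex with mean $\mu$, and the players then sample it as above.
She is indifferent among the vertices, since her expected bonus is zero after each of them.
Lem.~\ref{lem:tree} completes the proof.
\end{IEEEproof}

With $\varepsilon=1$, a single message suffices for any $n$: player~1 chooses $e$ and receives the expected bonus $-u_1(e)$.
Together with Lem.~\ref{lem:simple} and Thm.~\ref{thm:threshold}, this gives Table~\ref{tab:bonus}.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.5}
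\begin{tabular}{| r || c | c |}
\hline
 & $n=2$ & $n\to\infty$ \\
\hline \hline
{\bf Polite Talk, Bounded Length} & $1$ & $1$ \\
\hline
{\bf Polite Talk, Unbounded Length} & $1$ & $(\gamma+o(1))/\sqrt n$ \\
\hline
{\bf Cheap Talk} & $0$ & $0$ \\
\hline
\end{tabular}
\caption{Bonus Needed for a Fair Coin Flip with Stakes $\pm1$}
\label{tab:bonus}
\end{table}

\subsection{Games Without Bonuses}

We now consider games with a finite set $\mathcal E$ of Nash equilibria, no two of which give any player the same payoff.
Such a game \emph{admits correlation} if some rationally secure protocol samples a distribution that is not a product.

\begin{lem} \label{lem:corr}
Such a game admits correlation if, and only if, there is a polite tree whose leaves carry its equilibria and their payoffs, with at least two different equilibria occurring.
\end{lem}

\begin{IEEEproof}
Necessity follows from Lem.~\ref{lem:tree}.
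Conversely, in such a tree some node has two children with different conditional output distributions.
Starting at that node, with any positive probabilities on those two children alone, again gives a polite tree.
So infinitely many correlated equilibria can be sampled.
Those that are products are Nash equilibria, and there are only finitely many of these.
\end{IEEEproof}

The property therefore depends only on the table $(u_i(e))\in\mathbb R^{n\times\mathcal E}$, and by~(\ref{eqn:realize}) every table occurs.
The next theorem describes how much of the answer is decided by the rankings alone.
Its first case and its two-player statement are protocol versions of known planar geometry (see~\cite{AH86,Tartar} and~\cite[Sec.~2]{MMM}).
The third case is the new phenomenon.

\begin{thm} \label{thm:ordinal}
Fix a profile of $n$ strict rankings of a finite set $\mathcal E$, and let $\mathcal U$ be the open set of tables that induce it.
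\begin{enumerate}
\item If the profile is not group-separable, then almost every table in $\mathcal U$ admits correlation. For $n=2$, every table in $\mathcal U$ does.
\item If the profile is a caterpillar, or if it is group-separable and $n=2$, then no table in $\mathcal U$ admits correlation.
\item If $n\ge3$ and the profile is group-separable but not a caterpillar, then $\mathcal U$ contains a nonempty open set of tables that admit correlation, and a nonempty open set of tables that do not.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
All our constructions are \emph{cycles}.
In round $t$, player $i_t$ either stops the conversation and selects $e_t$, or passes.
The speakers, the equilibria, and the stopping probabilities, which lie in $(0,1)$, have period $k$.
At least two players speak, so no single deviator can prevent termination.

Positive $k$-periodic numbers $r_t$ with $r_1\cdots r_k<1$ define such a cycle, in which the probability of ending in round $t+1$ is $r_t$ times that of ending in round $t$.
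With $D_{t,j}=u_{i_t}(e_{t+j})-u_{i_t}(e_t)$, summing a geometric series shows that the speaker in round $t$ is indifferent exactly when
\begin{equation} \label{eqn:cycle}
\sum_{j=1}^{k-1}r_{t+1}\cdots r_{t+j-1}\,D_{t,j}=0 .
\end{equation}

\emph{Case 1.}
We apply Thm.~\ref{thm:BH}.
In its first configuration, take $k=3$ and let $i_t$ be a player who ranks $e_t$ in the middle.
Then~(\ref{eqn:cycle}) has the positive solution $r_{t+1}=-D_{t,1}/D_{t,2}$.
Reversing the cyclic order inverts $r_1r_2r_3$.
So one of the two orders works unless this product equals $1$, which happens on a null set of tables.

In the second configuration, the only one possible for $n=2$, write $(x_e,y_e)$ for the payoffs of the two players, and let
\begin{align*}
p_1&=(x_b,y_a), & p_2&=(x_c,y_a),\\
p_3&=(x_c,y_d), & p_4&=(x_b,y_d).
\end{align*}
Take $(e_1,\dots,e_4)=(a,c,d,b)$, with the second player speaking in odd rounds and the first in even rounds.
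Each $p_t$ lies strictly between the payoff pair of $e_t$ and $p_{t+1}$, on a line along which the speaker's payoff is constant.
Use the corresponding convex weights as stopping probabilities.
The value at the start of round $t$ is then $p_t$, and the cycle is polite.

\emph{Case 2.}
Suppose that the set $S$ of equilibria at the leaves of a polite tree has at least two elements.
For a caterpillar, some $e\in S$ is either best or worst in $S$ for each player.
On a path to a leaf carrying $e$, let $h$ be the last node at which $e$ is not certain.
Its speaker has value $u_{i(h)}(e)$ at the next node and a different value at $h$, a contradiction.

If instead we only know that $S$ has a split, then an affine map of each player's payoffs sends the first part into $(0,2)$ and the second into $(-2,0)$.
This turns the tree into an $\varepsilon$-coin with $\varepsilon<1$, which Lem.~\ref{lem:simple} excludes for $n=2$.

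\emph{Case 3, tables without correlation.}
Split $\mathcal E$ recursively into singletons.
Let $s_{i,l}(e)=1$ if, at the $l$th split on the way to $e$, player $i$ prefers the part containing $e$, and let $s_{i,l}(e)=-1$ otherwise.
Choose $\delta\in(0,1/2)$ with $\delta/(1-\delta)<1/\sqrt n$, and set $u_i(e)=\sum_l\delta^ls_{i,l}(e)$, summing over those splits.
This table lies in $\mathcal U$.
Given $S$ with $|S|\ge2$, let $Z=\pm1$ indicate the two sides of the first split that divides $S$.
After an affine map, each player's payoffs on $S$ are within $\delta/(1-\delta)$ of $Z$.
There are finitely many sets $S$, so for all nearby tables the errors remain below $1/\sqrt n$.
By Lem.~\ref{lem:simple}, none of these tables admits correlation.

\emph{Case 3, tables with correlation.}
Some $S$ has a split $S_+\cup S_-$ but no split with a singleton part.
Negating payoffs does not affect politeness, so we may assume that everyone ranks $S_+$ above $S_-$.
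Since $S$ has no common best element and no common worst element, the players are not unanimous on some pair $A\subseteq S_+$, nor on some pair $B\subseteq S_-$.

Some two players disagree on both pairs.
Indeed, take two who disagree on $A$.
If they agree on $B$, then another player disagrees with both on $B$ and with one of them on $A$.
Having found two such players, call any third player~2.
She disagrees on $A$ with one of the two, whom we call player~1; the other is player~3.
We can now label $A=\{a,a'\}$ and $B=\{b,b'\}$ so that
\begin{gather*}
a'\succ_1a\succ_1b\succ_1b',\\
a\succ_2a'\succ_2\{b,b'\},\qquad\{a,a'\}\succ_3b'\succ_3b .
\end{gather*}
Assign the payoffs
\[
\begin{array}{c|cccc}
 & a & a' & b & b'\\ \hline
u_1 & 1 & 2 & 0 & -1\\
u_2 & 4+2y & 0 & -1 & -y\\
u_3 & 1 & y' & -4-2y' & 0
\end{array}
\]
with $y,y'\in\{1/2,3/2\}$ chosen to match the two remaining comparisons, and extend them to a table in $\mathcal U$.

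Consider the cycle $(a,a',b,b')$ with speakers $(1,2,1,3)$.
For $t=1,\dots,4$, the vectors $(D_{t,1},D_{t,2},D_{t,3})$ are
\begin{gather*}
(1,-1,-2),\qquad(-1,-y,4+2y),\\
(-1,1,2),\qquad(1,y',-4-2y').
\end{gather*}
Each satisfies $4D_{t,1}+2D_{t,2}+D_{t,3}=0$, so $r_t\equiv1/2$ solves~(\ref{eqn:cycle}).
At this solution, the $t$th equation has derivative $-D_{t,1}$ in $\ln r_{t+1}$ and $D_{t,3}/4$ in $\ln r_{t+2}$, and it involves no other unknown.
Up to sign, the Jacobian determinant is
\[
\prod_tD_{t,1}-\prod_t\frac{D_{t,3}}4=1-\frac{(2+y)(2+y')}{16}\ne0 .
\]
By the implicit function theorem, every nearby table has a solution with all $r_t$ near $1/2$, and hence admits correlation.
\end{IEEEproof}

The last cycle uses both sides of the split $A\cup B$.
Rescaling it as in Case~2 gives an $\varepsilon$-coin with $\varepsilon<1$ for three players.
So one extra player is already enough to flip a coin with bonuses smaller than the stakes.

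A third player also changes the comparison of payoffs.
For two players, it is observed in~\cite{WRI} that whatever polite talk attains is dominated by a Nash payoff.
Now take three equilibria with payoff vectors $(0,1,3)$, $(3,0,1)$, and $(1,3,0)$.
Cycle through them in this order with speakers $2$, $3$, and $1$, each stopping with probability $1/2$.
Equation~(\ref{eqn:cycle}) holds, and the expected payoff is $(1,1,2)$.
No Nash payoff dominates it, since each leaves some player with nothing.

Our protocols are designed against single deviators, and we make no claim about coalitions.
We have also not determined the exact bonus threshold for any fixed $n\ge3$, nor the boundary between the two kinds of tables in the third case of Thm.~\ref{thm:ordinal}.

\end{document}
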